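\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{asmp}{Assumption}[section]

\title{Learning Gated Convolutional Neural Networks\\ with Many Filters and Arbitrary Overlaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

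\begin{document}
\maketitle

\begin{abstract}
We give a polynomial time algorithm that learns a one-hidden-layer convolutional network with many filters, any stride and a scalar output. It uses noisy examples from an unknown symmetric distribution with non-degenerate fourth moments. The hidden units are gated (ReGLU, GEGLU, SwiGLU) or are squared ReLUs, and the weights of both layers are arbitrary up to a small random perturbation. Given enough patches, the algorithm handles $\Omega(rs)$ filters of size $r$ and stride $s$. Up to a constant, no algorithm can recover more. The main tool is a smoothed matrix corona theorem, with a polynomial bound where the worst-case bound is exponential in the number of filters.
\end{abstract}

\section{Introduction}
Which convolutional networks can be learned efficiently when the input distribution is unknown? Du and Goel~\cite{dg} showed that symmetric isotropic inputs suffice to learn both layers of a ReLU network, provided that it has one filter and the stride exceeds half the filter size. They named multiple filters as the next problem. A typical convolutional layer is far from their setting. It has stride one and many filters, and it often has more hidden units than inputs.

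We study networks of the form
\begin{align}
f(x)=\sum_{l=1}^{m}\sum_{t=0}^{k-1}a_{l,t}\,\sigma(w_l^\top P_tx)\,(v_l^\top P_tx),
\qquad P_tx=(x_{ts},\dots,x_{ts+r-1}). \label{eq:net}
\end{align}
There are $m$ filters $(w_l,v_l)\in\R^r\times\R^r$ and $k$ patches. The stride is $s\le r$, the input dimension is $d=(k-1)s+r$, and $a_l\in\R^k$ is the second layer of filter $l$. All weights are unknown. Gated convolutions go back to~\cite{dauphin}. With $\sigma$ equal to ReLU, GELU or SiLU, the units in~\eqref{eq:net} are the ReGLU, GEGLU and SwiGLU units of~\cite{shazeer}. We also allow \emph{tied} filters, $v_l=w_l$. This case contains the ordinary multi-filter network with the squared ReLU activation~\cite{primer}.

\paragraph{Our Contributions}
For these units we remove both the restriction to one filter and the restriction on the stride.
\begin{thm}[Main Theorem (Informal)]\label{thm:informal}
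Let the stride be arbitrary, let $m\le c_0rs$ for a small constant $c_0$, and let $k$ be at least $mr/s$ times a polylogarithmic factor. After an inverse polynomial random perturbation of its weights, the network~\eqref{eq:net} is learnable in polynomial time under every bounded symmetric distribution with non-degenerate fourth moments.
\end{thm}
Theorem~\ref{thm:main} is the formal version. The exponent of the running time is an absolute constant, and the distribution may depend on the perturbed weights. The network can have $\Omega(rd)$ hidden units although it has only one output. The algorithm also recovers the weights, up to rescaling and exchanging $w_l$ with $v_l$, and this is information-theoretically impossible for $m>4rs$. We also give a version for two-dimensional images, and we show that without the perturbation two filters are already hard to learn. Our results do not cover the plain ReLU activation.

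\paragraph{Technical Insights}
The method of~\cite{gkm,dg} uses symmetry to replace a ReLU network by a linear network. With several filters this loses too much, since a linear network is unchanged by an invertible mixing of its filters that is undone in the second layer. For~\eqref{eq:net}, symmetry exposes a quadratic form $x^\top Qx$. A single matrix does not usually determine the low-rank terms that sum to it. Our first observation is that weight sharing changes this. Read along its diagonal, $Q$ is the output of a linear time-invariant system with $m$ inputs and $rs$ outputs, even when $s=1$. Blind identification of this system gives the span of the matrices $w_lv_l^\top+v_lw_l^\top$, and their low rank then separates them.

The main difficulty is stability. We need a left inverse of polynomial norm, analytic in a disc, for an $rs\times m$ matrix of polynomials. A bound on the least singular value at every point gives only an inverse of norm exponential in $m$. We construct the inverse one row at a time. Spectral factorization gives an analytic contraction that nearly annihilates $m-1$ of the filters, and its determinant shows that it shrinks only $O(m)$ directions severely at each point. The remaining filter avoids these directions by its own randomness, so the scalar corona theorem applies to it.

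\paragraph{Related Work}
Many guarantees assume Gaussian inputs. Examples are results for one filter~\cite{bg} and for several filters~\cite{zsd} without overlaps, for smoothed fully connected networks~\cite{atv}, and for positive combinations of ReLUs~\cite{ddwz,zheng}. Score function methods allow other distributions but need the density~\cite{jsa}. Such a method was recently used to estimate the span of several convolutional filters~\cite{yscf}.

For unknown symmetric distributions, Goel, Klivans and Meka~\cite{gkm} learn one filter with a known second layer, and Du and Goel~\cite{dg} learn one filter and its second layer when $s>r/2$. Ge, Kuditipudi, Li and Wang~\cite{gklw} learn non-degenerate fully connected ReLU networks whose width is at most the number of inputs and at most the number of outputs. We know of no earlier polynomial time algorithm that recovers a growing number of overlapping filters, with a non-polynomial activation, from noisy scalar labels under such distributions.

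The fact that a gated unit has a quadratic even part is known. Splitting into even and odd parts is used to extract gated blocks from chosen queries~\cite{shifu,extract}, and \cite{extract} uses the odd part to tell $w_l$ from $v_l$, as our last stage does. Our first stage is a form of the subspace method for blind identification~\cite{mdcm,alm}; see~\cite{lkr} for non-asymptotic bounds with one source. Corona estimates were applied to B\'ezout's identity for two polynomials in~\cite{fhrt}, and Treil~\cite{treil} showed that matrix corona bounds must grow with the number of columns. Our second stage linearizes minors, following~\cite{dl,jlv}. Smoothed analyses of related linearizations appear in~\cite{mss,bcpv,besv}.

\paragraph{Organization}
Section~\ref{sec:pre} fixes the model. Section~\ref{sec:main} gives the assumptions, the algorithm and the theorems. Section~\ref{sec:analysis} analyzes the three stages, and Section~\ref{sec:con} lists open problems. The appendix contains the results we quote and the remaining proofs.

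\section{Preliminaries}\label{sec:pre}
Coordinates and patches are numbered from $0$. We write $\norm{\cdot}$ for the Euclidean and spectral norms and $\norm{\cdot}_F$ for the Frobenius norm. The \emph{overlap} is $\rho=\lceil r/s\rceil$. Define
\begin{align}
S_l=w_lv_l^\top+v_lw_l^\top,\qquad \cS=\spn\{S_1,\dots,S_m\},\qquad Q=\sum_{l,t}a_{l,t}P_t^\top S_lP_t. \label{eq:Q}
\end{align}
Let $\cM$ be the space of symmetric $d\times d$ matrices supported on pairs of coordinates that lie in a common patch. It contains $Q$.

The learner receives independent pairs $(x,y)$ with $x\sim\cZ$, $\E[y\mid x]=f(x)$ and $|y-f(x)|\le B$. It knows the architecture, including $\sigma$ and whether the filters are tied, and the numerical parameters in the assumptions. It does not know $\cZ$. We count arithmetic operations and evaluations of $\sigma$. Eigenvalue problems and convex programs are solved to a small inverse polynomial error.

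Throughout, $n$ is a size parameter fixed in Theorem~\ref{thm:main}, and $C$ is an absolute constant that may change from line to line. A matrix is \emph{well conditioned} if it has full column rank and all its singular values lie in $[n^{-C},n^C]$. We use the same term for its family of columns.

\section{Main Result}\label{sec:main}
\subsection{Assumptions}
\begin{asmp}[Input Distribution]\label{as:dist}
For some $B\ge1$ and $0<\lambda\le1$, the distribution $\cZ$ has these properties.
\begin{itemize}
\item Symmetry: $x$ and $-x$ have the same law.
\item Non-degeneracy: $\E[(x^\top Mx)^2]\ge\lambda\norm{M}_F^2$ for all $M\in\cM$.
\item Boundedness: $\norm{x}\le B$ almost surely.
\end{itemize}
\end{asmp}
Non-degeneracy is the quadratic counterpart of the covariance condition in~\cite{dg}. Any distribution acquires it, with $\lambda=\Omega(\nu^4)$, when we add independent noise $e$ uniform in $[-\nu,\nu]^d$. Indeed, for fixed $x$, splitting into even and odd parts in $e$ gives
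\begin{align}
\E_e[((x+e)^\top M(x+e))^2]\ge\mathrm{Var}(e^\top Me)=\Omega(\nu^4)\norm{M}_F^2. \label{eq:cube}
\end{align}

\begin{asmp}[Smoothed Weights]\label{as:smooth}
Each entry of $a_l,w_l,v_l$ is an arbitrary number in $[-1,1]$ plus an independent $N(0,\delta^2)$ variable, where $0<\delta\le1$. In the tied case this applies to $a_l$ and $w_l$, and $v_l=w_l$ for every $l$.
\end{asmp}

\begin{asmp}[Activation]\label{as:act}
$\sigma$ is a fixed Lipschitz function with $\sigma(u)-\sigma(-u)=u$.
\end{asmp}
This holds for ReLU, GELU, SiLU and softplus, and for leaky ReLU after rescaling. It fails for the logistic gate used in~\cite{dauphin}.

\subsection{Algorithm}
\begin{algorithm}[ht]
\caption{Learning a Gated Convolutional Network}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Stage 1}: Estimate $Q$ by least squares, and compute $\cS$ from its sliding windows.
\State \textbf{Stage 2}: Find the low-rank matrices in $\cS$, and solve for the second layer.
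\State \textbf{Stage 3}: List the ways to factor each matrix into a filter, and fit a convex combination of them on fresh samples.
\end{algorithmic}
\end{algorithm}

\paragraph{Stage 1: Learning the Span of the Filters}
Let $\hat Q\in\cM$ minimize the empirical mean of $(y-\frac14x^\top\hat Qx)^2$, and extend it by zeros to all integer indices. For a large constant $C_1$, set
\[
D=\lceil C_1\rho\log n\rceil,\qquad h=D+\rho,\qquad L=4h+1.
\]
Define a window of index pairs and its center:
\begin{align*}
\Omega&=\{(i,j)\in\mathbb{Z}^2:\ i\le j<i+r,\ j\ge r-s,\ i<Ls\},\\
\Omega_0&=\{(i,j):\ 2hs\le i\le j<2hs+r\}\subset\Omega.
\end{align*}
Only the patches $0,\dots,L-1$ contain a pair in $\Omega$, and $\Omega_0$ consists of the pairs in patch $2h$. Let $\Pi$ restrict a vector in $\R^\Omega$ to $\Omega\setminus\Omega_0$.

Form the matrix $\hat Y$ with columns $(\hat Q_{i+us,j+us})_{(i,j)\in\Omega}$ for $-L<u<k$. Restrict $\Pi$ to the span of the top $mL$ left singular vectors of $\hat Y$, and take the $m$ least right singular vectors of this restriction. Their entries on $\Omega_0$ are the upper triangles of $m$ symmetric $r\times r$ matrices. Let $\hat\cS$ be the span of these matrices.

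\paragraph{Stage 2: Separating the Filters}
Put $q=3$, or $q=2$ in the tied case, so that $S_l$ has rank less than $q$. Fix disjoint sets $G_1,\dots,G_{2q}\subset\{0,\dots,r-1\}$ of size $r'=\lfloor r/(2q)\rfloor$. Let $\Delta(S)$ be the array of minors
\[
\Delta(S)_{i_1,\dots,i_{2q}}=\det\big(S_{i_\alpha,i_{q+\beta}}\big)_{\alpha,\beta=1}^q,\qquad i_\alpha\in G_\alpha.
\]
Take an orthonormal basis $\hat B_1,\dots,\hat B_m$ of $\hat\cS$. Define a linear map $\hat\cL$ on symmetric $q$-tensors over $\R^m$ by $\hat\cL(c^{\otimes q})=\Delta(\sum_ic_i\hat B_i)$. Project two independent standard Gaussian tensors onto the span of its $m$ least right singular vectors. Reshape the results into $m\times m^{q-1}$ matrices $\hat Z_1,\hat Z_2$.

Let $\hat u_1,\dots,\hat u_m$ be unit eigenvectors of $\hat Z_1\hat Z_2^{+}$, where $+$ denotes the pseudoinverse, and put $\hat S_l=\sum_i\hat u_{l,i}\hat B_i$. Choose $\hat a$ to minimize $\|\hat Q-\sum_{l,t}\hat a_{l,t}P_t^\top\hat S_lP_t\|_F$.

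\paragraph{Stage 3: Fitting the Gates}
For each $l$, let $p_+p_+^\top$ and $p_-p_-^\top$ be best rank-one approximations of the positive parts of $\hat S_l$ and $-\hat S_l$. Put $b_\pm=(p_+\pm p_-)/\sqrt2$. The \emph{candidates} for filter $l$ are
\begin{align}
(w,v)=(\tau b_+,\ b_-/\tau)\quad\text{and}\quad(w,v)=(\tau b_-,\ b_+/\tau), \label{eq:cand}
\end{align}
where $\tau$ runs over a fine grid of $n^{-5}\le|\tau|\le n^2$. For ReLU and leaky ReLU gates we use only $\tau=\pm1$. Give candidate $j$ of filter $l$ the second layer $\theta_{l,j}\hat a_l$. Return the network that minimizes the empirical squared loss subject to $\theta\ge0$ and $\sum_j\theta_{l,j}=1$ for every $l$. This is a convex quadratic program.

\subsection{Main Theorem}
\begin{thm}[Theorem~\ref{thm:informal} (Formal)]\label{thm:main}
There are absolute constants $c_0,C_0>0$ for which the following holds. Let $1\le s\le r$ and $n\ge\max\{d,1/\delta\}$, and suppose
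\[
1\le m\le c_0rs,\qquad k\ge C_0\,m\rho\log^2n.
\]
Under Assumptions~\ref{as:smooth} and~\ref{as:act}, with probability at least $1-1/n$ the weights have this property. For every $\cZ$ satisfying Assumption~\ref{as:dist} and every $\epsilon\in(0,1)$, Algorithm~\ref{alg:main} uses $\poly(n,B,1/\lambda,1/\epsilon)$ samples and time, and with probability at least $9/10$ it returns
\begin{enumerate}
\item[(i)] pairs $(\hat a_l,\hat S_l)$ that, after reordering, satisfy $\|\hat a_l\otimes\hat S_l-a_l\otimes S_l\|_F\le\epsilon$ for all $l$;
\item[(ii)] a network $\hat f$ of the form~\eqref{eq:net}, with the same patches, such that $\E_{x\sim\cZ}[(\hat f(x)-f(x))^2]\le\epsilon$.
\end{enumerate}
The network $\hat f$ has at most $4m$ filters for ReLU and leaky ReLU gates, and polynomially many otherwise.
\end{thm}

The bound on $m$ is optimal for (i) up to the constant. Let $\cZ$ be uniform on the points $\pm(e_i+e_j)$, where $i\le j$ lie in a common patch and $e_i$ is a standard basis vector. It satisfies Assumption~\ref{as:dist} with $\lambda=1/\poly(d)$, and it has at most $2dr<4krs$ points when $k\ge\rho$. The labels are linear in $a\in\R^{mk}$. If $m>4rs$, then some direction in $\R^{mk}$ changes no label. The perturbation along that direction is independent of the data, even given the filters.

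Next consider images with $s$ channels. Let the patches be the $K\times K$ squares of pixels, with stride one and $K\ge2$, so that $r=K^2s$. Let their positions form a $k_1\times k_2$ grid.
\begin{thm}[Images]\label{thm:image}
Suppose $n\ge\max\{d,1/\delta\}$, $1\le m\le c_0s^2$ and $\lfloor k_1/K\rfloor\lfloor k_2/K\rfloor\ge mK^2$. Then the conclusion of Theorem~\ref{thm:main} holds for these patches, with a modified Stage~1.
\end{thm}

Finally, some condition on the weights is necessary.
\begin{prop}\label{prop:hard}
Suppose that networks~\eqref{eq:net} with ReLU gates, $m=2$, $s=r$ and arbitrary weights in $[-1,1]$ can be learned to squared error $\epsilon$ in time $\poly(d,B,1/\lambda,1/\epsilon)$ under Assumption~\ref{as:dist}. Then one-hidden-layer ReLU networks with polynomially bounded weights can be learned in polynomial time under every distribution on the Boolean cube.
\end{prop}
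Daniely and Vardi~\cite[Theorem~3.4]{dv} rule out that conclusion, assuming the existence of local pseudorandom generators with polynomial stretch.

\section{Proofs and Technical Insights}\label{sec:analysis}
We work under the hypotheses of Theorem~\ref{thm:main}. They imply $n\ge r\ge c_0^{-1/2}$, so we may assume that $r$ and $n$ exceed any given absolute constant. We choose $C_0$ after $C_1$, so that $m,L\le k\le n$.

Call a filter $(w,v)$ \emph{regular} if its entries have absolute value at most $n$ and $|w_0|,|w_{r-1}|\ge n^{-5}$, where the subscripts denote coordinates. With probability $1-O(n^{-3})$, all filters are regular and all $|a_{l,t}|\le n$. Every high probability event below is understood to include this one. It supplies all the upper bounds of the form $n^C$.

\subsection{Analysis of Stage 1}
\paragraph{Learning the quadratic form.}
\begin{lem}\label{lem:Q}
For any $\xi\in(0,1)$, a sample of size $\poly(n,B,1/\lambda,1/\xi)$ gives $\|\hat Q-Q\|_F\le\xi$ with probability at least $0.99$.
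\end{lem}
\begin{proof}
By Assumption~\ref{as:act}, $\sigma(u)u'+\sigma(-u)(-u')=uu'$. Hence $\frac12(f(x)+f(-x))=\frac14x^\top Qx$, and the conditional mean of $y-\frac14x^\top Qx$ is an odd function of $x$. By symmetry it is orthogonal to every quadratic form. So $Q$ solves the population normal equations. In an orthonormal basis of $\cM$, their matrix has least eigenvalue at least $\lambda/16$. Their coefficients are means of variables bounded by $\poly(n,B)$, and Hoeffding's inequality finishes the proof.
\end{proof}

\paragraph{Inverting the convolution.}
Let $M$ be a symmetric matrix that vanishes for $|i-j|\ge r$, extended by zeros to all integer indices. Cut its upper band into the vectors
\[
M[t]=\big(M_{\alpha+ts,\ j+ts}\big)_{0\le\alpha<s,\ \alpha\le j<\alpha+r}\in\R^{rs},\qquad t\in\mathbb{Z}.
\]
Then~\eqref{eq:Q} becomes the convolution $Q[u]=\sum_{l,t}a_{l,t}S_l[u-t]$. Its transfer matrix is
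\[
H(z)=[H_1(z),\dots,H_m(z)]\in\CC^{rs\times m},\qquad H_l(z)=\sum_{t=0}^{\rho-1}S_l[t]\,z^t.
\]
We want an analytic left inverse of $H$, because it computes the second layer at position $t$ from the entries of $Q$ on one side of $t$.

Pointwise conditioning does not suffice. Consider the $(m+1)\times m$ matrix with columns $e_l-2ze_{l-1}$, $1\le l\le m$. Its Gram matrix is tridiagonal Toeplitz, with least eigenvalue at least $\sin^2\frac{\pi}{m+1}$ for every $z$. But the first row $(\phi_0,\dots,\phi_m)$ of an analytic left inverse satisfies $\phi_1(0)=1$ and $\phi_m=(2z)^{m-1}\phi_1$. Its norm on the unit disc is therefore at least $2^{m-1}$.

Smoothing excludes such examples. All we need from the structure of $H_l$ is the following estimate, proved in Appendix~\ref{app:ball}. Its exponent $3$ exceeds the real dimension of a disc.
\begin{lem}\label{lem:ball}
Fix $l$, a point $|z|\le1+1/\rho$, and a subspace $E\subset\CC^{rs}$ of dimension at most $40m$. For all $\xi>0$,
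\[
\prob\big[\text{filter $l$ is regular and }\dist(H_l(z),E)\le\xi\big]\le n^C\xi^3.
\]
\end{lem}

For a matrix power series $F(z)=\sum_jF_jz^j$, write $\norm{F}_1=\sum_j\norm{F_j}$.
\begin{thm}[Smoothed Matrix Corona Theorem]\label{thm:corona}
With probability $1-O(n^{-3})$, there is an $m\times rs$ matrix polynomial $\Phi$ of degree less than $D$ with $\norm{\Phi}_1\le n^C$ and $\norm{\Phi H-I}_1\le\frac12$.
\end{thm}
\begin{proof}
Put $R_1=1+1/\rho$ and $R_2=1+2/\rho$. Since $R_2^\rho\le e^2$, there is $\Lambda=n^C$ such that the columns of $H(z)$ belonging to regular filters form a matrix of norm at most $\Lambda$ on $|z|\le R_2$. Let $\eta=n^{-C_2}\le1/(2\Lambda)$, with $C_2$ a large constant. Fix $l$ and condition on the other filters, assumed regular. Let $H_{-l}$ be $H$ without column $l$.

\emph{Suppressing the other filters.} By Theorem~\ref{thm:fr}, there is a matrix polynomial $W$, invertible on $|z|\le R_2$, with
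\[
WW^*=I+\eta^{-2}H_{-l}H_{-l}^*\qquad\text{on }|z|=R_2.
\]
Put $\Theta=W^{-1}$. On this circle,
\[
\Theta\Theta^*+\eta^{-2}(\Theta H_{-l})(\Theta H_{-l})^*=I,\qquad|\det W|^2\le(1+\Lambda^2/\eta^2)^m\le\eta^{-4m}.
\]
Apply the maximum principle to $\Theta$, $\Theta H_{-l}$ and $\det W$. For all $|z|\le R_2$ we get
\begin{align}
\norm{\Theta(z)}\le1,\qquad\norm{\Theta(z)H_{-l}(z)}\le\eta,\qquad|\det\Theta(z)|\ge\eta^{2m}. \label{eq:theta}
\end{align}
So $\Theta(z)$ has at most $40m$ singular values below $\eta^{1/20}$. Let $E(z)$ be the span of the corresponding right singular vectors. Then $\norm{\Theta(z)y}\ge\eta^{1/20}\dist(y,E(z))$ for all $y$, and $E(z)$ does not depend on filter $l$.

\emph{Filter $l$ survives.} Put $F=\Theta H_l$. If filter $l$ is regular, then $\norm{F}\le\Lambda$ on $|z|\le R_2$. By Cauchy's estimate, $F$ is then $\rho\Lambda$-Lipschitz on $|z|\le R_1$. Take an $\eta^{1/5}/(\rho\Lambda)$-net of this smaller disc with at most $n^C\eta^{-2/5}$ points. If $\norm{F(z)}\le2\eta^{1/5}$ at a net point, then $\dist(H_l(z),E(z))\le2\eta^{3/20}$. By Lemma~\ref{lem:ball}, the probability that the filter is regular and this happens at some net point is at most
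\[
n^C\eta^{-2/5}\eta^{9/20}=n^C\eta^{1/20}.
\]
Here $C$ does not depend on $C_2$, so this is at most $n^{-4}$ for large $C_2$. Outside this event, a regular filter has $\eta^{1/5}\le\norm{F(z)}\le\Lambda$ on all of $|z|\le R_1$.

\emph{Building the inverse.} By Theorem~\ref{thm:carleson}, there is an analytic row vector $\psi$ on $|z|<R_1$ with $\psi F=1$ and $\norm{\psi}\le C\Lambda^3\eta^{-4/5}$. By~\eqref{eq:theta}, the row $\phi_l=\psi\Theta$ satisfies
\[
\phi_lH_l=1,\qquad\norm{\phi_lH_{-l}}\le C\Lambda^3\eta^{1/5},\qquad\norm{\phi_l}\le C\Lambda^3\eta^{-4/5}.
\]
A union bound gives such a row for every $l$. Stack the rows into a matrix $\Psi$. If an analytic matrix function has norm at most $A$ on $|z|<R_1$, then its $j$th coefficient has norm at most $AR_1^{-j}$. Hence, for large $C_2$,
\[
\norm{\Psi H-I}_1\le C(\rho+1)m\Lambda^3\eta^{1/5}\le\tfrac14.
\]
With $C_2$ now fixed, we also have $\norm{\Psi_j}\le n^CR_1^{-j}$. Let $\Phi$ consist of the first $D$ terms of $\Psi$. Since $R_1^\rho\ge2$, we get $\norm{(\Psi-\Phi)H}_1\le n^C2^{-D/\rho}\le\frac14$ for large $C_1$.
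\end{proof}

\paragraph{Recovering the span.}
For $g=(g_0,\dots,g_{L-1})\in(\R^m)^L$, let $M(g)=\sum_{l,t}g_{t,l}P_t^\top S_lP_t$, extended by zeros. Let $\cT g\in\R^\Omega$ be its restriction to the window.
\begin{lem}\label{lem:window}
With probability $1-O(n^{-3})$, the map $\cT$ is well conditioned, and $\norm{g}\le n^C\norm{\Pi\cT g}$ whenever $g_{2h}=0$.
\end{lem}
\begin{proof}
Write $M=M(g)$ and $\mu=\max_t\norm{g_t}$. By Theorem~\ref{thm:corona}, $\sum_{j<D}\Phi_jM[t-j]$ is within $\mu/2$ of $g_t$. So
\begin{align}
\norm{g_t}\le n^C\norm{M|_X}+\mu/2 \label{eq:side}
\end{align}
for $X=X_t^-$, the set of pairs $i\le j<i+r$ with $(t-D+1)s\le i<(t+1)s$. The reversed filters also satisfy Assumption~\ref{as:smooth}. Applying the theorem to them gives~\eqref{eq:side} for $X=X_t^+$, the set of pairs $i\le j<i+r$ with $r+(t-1)s\le j<r+(t+D-1)s$.

If $0\le t\le h$, the pairs in $X_t^+$ have $r-s\le j<2hs$. If $h\le t<2h$, the pairs in $X_t^-$ have $r\le i<2hs$. In both cases they lie in $\Omega\setminus\Omega_0$. The reflection $i\mapsto(L-1)s+r-1-i$ preserves $\Omega$ and $\Omega_0$ as sets of unordered pairs, and it handles $t>2h$ in the same way. Finally, $X_{2h}^-\subset\Omega$. Apply~\eqref{eq:side} at a $t$ that attains $\mu$. This gives $\mu\le2n^C\norm{\cT g}$ in general, and $\mu\le2n^C\norm{\Pi\cT g}$ when $g_{2h}=0$.
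\end{proof}

Set $a_{l,t}=0$ outside $0\le t<k$. Let $\cA$ be the matrix with entries $a_{l,u+t}$, with rows indexed by $(t,l)$ for $0\le t<L$ and columns by $-L<u<k$. The next lemma is proved in Appendix~\ref{app:A}. It is the reason for the lower bound on $k$.
\begin{lem}\label{lem:A}
With probability $1-O(n^{-2})$, the matrix $\cA^\top$ is well conditioned.
\end{lem}

\begin{thm}[Guarantee for Stage 1]\label{thm:stage1}
With probability $1-O(n^{-2})$, the weights satisfy the following.
\begin{enumerate}
\item[(a)] The family $S_1,\dots,S_m$ and the linear map $a\mapsto\sum_{l,t}a_{l,t}P_t^\top S_lP_t$ are well conditioned.
\item[(b)] If $\|\hat Q-Q\|_F\le\xi\le n^{-C}$, then the orthogonal projections onto $\hat\cS$ and $\cS$ differ by at most $n^C\xi$.
\end{enumerate}
\end{thm}
\begin{proof}
The restriction of $Q$ to the window shifted by $us$ is $\cT$ applied to column $u$ of $\cA$. This identity holds for every $a$, so Lemma~\ref{lem:window} shows that the map in (a) is well conditioned. Restricting it to one patch gives the claim about the $S_l$.

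The same identity shows that the exact version of $\hat Y$ is $Y=\cT\cA$. By Lemmas~\ref{lem:window} and~\ref{lem:A}, $Y$ has rank $mL$, its range is the range of $\cT$, and its nonzero singular values are at least $n^{-C}$.

Let $\cS_0\subset\R^\Omega$ be the copy of $\cS$ placed on $\Omega_0$. It lies in the range of $\cT$, and $\Pi$ vanishes on it. Given $g$, let $g'$ be $g$ with $g_{2h}$ set to zero. Then $\Pi\cT g'=\Pi\cT g$, so
\[
\dist(\cT g,\cS_0)\le\norm{\cT g'}\le n^C\norm{\Pi\cT g}.
\]
Thus, on the range of $\cT$, the kernel of $\Pi$ is exactly $\cS_0$ and the other singular values of $\Pi$ are at least $n^{-C}$. Both singular subspaces computed in Stage~1 therefore have a gap of $n^{-C}$. Since $\|\hat Y-Y\|\le n^C\xi$, Lemma~\ref{lem:pert} gives (b).
\end{proof}

\subsection{Analysis of Stage 2}
Expand $\Delta(\sum_lc_lS_l)=\sum_\nu c^\nu\Delta_\nu$, where $\nu$ runs over the multisets of $q$ filters and $c^\nu$ is the corresponding monomial. Call $\nu$ \emph{mixed} if it contains at least two different filters. The other coefficients vanish, because $S_l$ has rank less than $q$. The next lemma is proved in Appendix~\ref{app:minor}. Its only requirement on the number of filters is $m\le\min\{c_0r^2,n\}$.
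\begin{lem}\label{lem:minor}
With probability $1-O(n^{-2})$, the family of mixed coefficients $\Delta_\nu$ is well conditioned.
\end{lem}

\begin{thm}[Guarantee for Stage 2]\label{thm:stage2}
Assume the conclusions of Theorem~\ref{thm:stage1} and Lemma~\ref{lem:minor}, and let $\|\hat Q-Q\|_F\le\xi\le n^{-C}$. With probability at least $0.99$, after reordering, there are $\kappa_l=\pm\norm{S_l}_F$ such that
\[
\|\hat S_l-S_l/\kappa_l\|_F+\norm{\hat a_l-\kappa_la_l}\le n^C\xi\qquad\text{for all }l.
\]
\end{thm}
\begin{proof}
The basis $(\hat B_i)$ is within $n^C\xi$ of an orthonormal basis $(B_i)$ of $\cS$. We first run the stage on $(B_i)$, with the same Gaussian tensors, and drop the hats. Write $S_l=\sum_iu_{l,i}B_i$. The matrix $U=[u_1,\dots,u_m]$ is well conditioned, and so is $U^{\otimes q}$. We have
\[
\cL(U^{\otimes q}c^{\otimes q})=\sum_\nu c^\nu\Delta_\nu.
\]
By Lemma~\ref{lem:minor}, the kernel of $\cL$ is $\spn\{u_l^{\otimes q}\}$ and its other singular values are at least $n^{-C}$.

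The two projected tensors are therefore $\sum_l\gamma_lu_l^{\otimes q}$ and $\sum_l\gamma'_lu_l^{\otimes q}$. Here $\gamma$ and $\gamma'$ are independent centered Gaussian vectors with a well conditioned covariance. With probability at least $0.99$, all $|\gamma_l|$ and $|\gamma_l'|$ lie in $[n^{-C},n^C]$, and the ratios $\gamma_l/\gamma_l'$ are $n^{-C}$ apart. For the last claim, note that given $\gamma'$ each difference of ratios is Gaussian with variance at least $n^{-C}$.

Put $V=[u_l^{\otimes(q-1)}]_l$. Then $Z_1=U\,\mathrm{diag}(\gamma)V^\top$ and $Z_2=U\,\mathrm{diag}(\gamma')V^\top$. So $Z_2^\top$ is well conditioned and
\[
Z_1Z_2^+=U\,\mathrm{diag}(\gamma_l/\gamma_l')\,U^{-1}.
\]
The unit eigenvectors are $\pm u_l/\norm{u_l}$, which give the matrices $S_l/\kappa_l$. The last least squares problem is well conditioned by Theorem~\ref{thm:stage1}(a), and its solution is $(\kappa_la_l)_l$. The stage consists of a constant number of steps, and Lemma~\ref{lem:pert} bounds the growth of the error in each by $n^C$.
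\end{proof}

\subsection{Analysis of Stage 3}
\begin{thm}[Guarantee for Stage 3]\label{thm:stage3}
Assume the conclusion of Theorem~\ref{thm:stage2}. Let $\xi$ and the grid spacing be sufficiently small inverse polynomials in $n,B,1/\epsilon$. With $\poly(n,B,1/\epsilon)$ samples, Stage~3 returns $\hat f$ with $\E[(\hat f-f)^2]\le\epsilon$ with probability at least $0.99$.
\end{thm}
\begin{proof}
Replacing $(a_l,v_l)$ by $(\kappa_la_l,v_l/\kappa_l)$ does not change $f$. Make this replacement and fix one filter. Its matrix $S=wv^\top+vw^\top$ has unit Frobenius norm, at most one positive eigenvalue and at most one negative eigenvalue. If we compute $p_\pm$ and $b_\pm$ from $S$ itself, we get
\[
S=p_+p_+^\top-p_-p_-^\top=b_+b_-^\top+b_-b_+^\top,\qquad\tfrac12\le\norm{b_\pm}^2\le1.
\]
So $(w^\top x)(v^\top x)=(b_+^\top x)(b_-^\top x)$ as polynomials. By unique factorization, $(w,v)$ has the form~\eqref{eq:cand}, and regularity gives $n^{-5}\le|\tau|\le n^2$. This holds for every choice of the signs of $p_\pm$.

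Taking the positive part is a projection onto a convex cone, so it is $1$-Lipschitz in the Frobenius norm. Hence the matrices $p_\pm p_\pm^\top$ computed from $\hat S$ have error $n^C\xi$. Up to sign, the vectors $p_\pm$ have error $n^C\sqrt\xi$. Now put all the weight of each filter on the candidate that corresponds to its true factorization, with $\tau$ rounded to the grid. As $\sigma$ is Lipschitz, the resulting network is within $\sqrt\epsilon/2$ of $f$ on $\norm{x}\le B$. For ReLU and leaky ReLU, $\sigma(\tau u)/\tau$ depends only on $u$ and the sign of $\tau$, so $\tau=\pm1$ is enough.

The empirical loss is a quadratic polynomial in $\theta$. It has polynomially many coefficients, each an average of variables bounded by $\poly(n,B)$. Feasible points have $\sum_{l,j}|\theta_{l,j}|=m$. By Hoeffding's inequality, the empirical and population losses differ by at most $\epsilon/4$ on the whole feasible set. The population loss is $\E[(\hat f-f)^2]$ plus a constant, which proves the claim.
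\end{proof}

\subsection{Putting Things Together: Proof of Theorem~\ref{thm:main}}
The events in Theorem~\ref{thm:stage1} and Lemma~\ref{lem:minor} depend only on the weights. They hold together with probability $1-O(n^{-2})\ge1-1/n$. Fix such weights, any admissible $\cZ$ and any $\epsilon$. Let $\xi=(\epsilon/(nB))^{C}$ with $C$ large. Lemma~\ref{lem:Q} gives $\|\hat Q-Q\|_F\le\xi$. Theorem~\ref{thm:stage2} then gives (i), and Theorem~\ref{thm:stage3} gives (ii). The total failure probability is at most $0.03$. All matrices and programs used have polynomial size. \qed

\section{Conclusion and Future Work}\label{sec:con}
For gated and squared ReLU units with smoothed weights, symmetric inputs suffice to learn convolutional networks with many filters and any stride. Several questions remain. Our exponents are large, and the predictor uses more filters than the target. We do not know whether the number of patches can be much smaller than $m\rho$. For images, Theorem~\ref{thm:image} gains nothing from a large kernel, and a two-variable form of Theorem~\ref{thm:corona} might allow $\Omega(K^2s^2)$ filters.

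\begin{thebibliography}{99}\small
\bibitem{alm} K. Abed-Meraim, P. Loubaton, E. Moulines. A subspace algorithm for certain blind identification problems. \emph{IEEE Trans. Inform. Theory}, 1997.
\bibitem{atv} P. Awasthi, A. Tang, A. Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. \emph{NeurIPS}, 2021.
\bibitem{bcpv} A. Bhaskara, A. Chen, A. Perreault, A. Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. \emph{FOCS}, 2019.
\bibitem{besv} A. Bhaskara, E. Evert, V. Srinivas, A. Vijayaraghavan. New tools for smoothed analysis: least singular value bounds for random matrices with dependent entries. \emph{STOC}, 2024.
\bibitem{bg} A. Brutzkus, A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. \emph{ICML}, 2017.
\bibitem{cw} A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.}, 2001.
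\bibitem{carleson} L. Carleson. Interpolations by bounded analytic functions and the corona problem. \emph{Ann. of Math.}, 1962.
\bibitem{dv} A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. \emph{COLT}, 2021. arXiv:2101.08303.
\bibitem{dauphin} Y. Dauphin, A. Fan, M. Auli, D. Grangier. Language modeling with gated convolutional networks. \emph{ICML}, 2017.
\bibitem{dl} L. De Lathauwer. A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization. \emph{SIAM J. Matrix Anal. Appl.}, 2006.
\bibitem{ddwz} I. Diakonikolas, J. Diakonikolas, P. Wang, N. Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940, 2026.
\bibitem{dg} S. S. Du, S. Goel. Improved learning of one-hidden-layer convolutional neural networks with overlaps. arXiv:1805.07798, 2018.
\bibitem{fhrt} E. Fricain, A. Hartmann, W. T. Ross, D. Timotin. An analytic approach to estimating the solutions of B\'ezout's polynomial identity. Preprint, 2023.
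\bibitem{extract} \emph{Full parameter extraction on multilayer transformers with discrete token-ID inputs}. arXiv:2612.30743, 2026.
\bibitem{gklw} R. Ge, R. Kuditipudi, Z. Li, X. Wang. Learning two-layer neural networks with symmetric inputs. \emph{ICLR}, 2019.
\bibitem{gkm} S. Goel, A. Klivans, R. Meka. Learning one convolutional layer with overlapping patches. \emph{ICML}, 2018.
\bibitem{jsa} M. Janzamin, H. Sedghi, A. Anandkumar. Beating the perils of non-convexity: guaranteed training of neural networks using tensor methods. arXiv:1506.08473, 2015.
\bibitem{jlv} N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. \emph{FOCS}, 2023.
\bibitem{lkr} K. Lee, F. Krahmer, J. Romberg. Spectral methods for passive imaging: non-asymptotic performance and robustness. arXiv:1708.04343, 2017.
\bibitem{mss} T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
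\bibitem{mdcm} E. Moulines, P. Duhamel, J.-F. Cardoso, S. Mayrargue. Subspace methods for the blind identification of multichannel FIR filters. \emph{IEEE Trans. Signal Process.}, 1995.
\bibitem{rosenblatt} M. Rosenblatt. A multi-dimensional prediction problem. \emph{Ark. Mat.}, 1958.
\bibitem{rosenblum} M. Rosenblum. A corona theorem for countably many functions. \emph{Integral Equations Operator Theory}, 1980.
\bibitem{shazeer} N. Shazeer. GLU variants improve Transformer. arXiv:2002.05202, 2020.
\bibitem{shifu} C. Shi, X. Fu. Cryptanalytic extraction of isolated bias-free GLU feed-forward blocks by antipodal separation. arXiv:2608.06631, 2026.
\bibitem{primer} D. So, W. Ma\'nke, H. Liu, Z. Dai, N. Shazeer, Q. Le. Primer: searching for efficient Transformers for language modeling. \emph{NeurIPS}, 2021.
\bibitem{ss} G. W. Stewart, J.-G. Sun. \emph{Matrix Perturbation Theory}. Academic Press, 1990.
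\bibitem{treil} S. Treil. Lower bounds in the matrix corona theorem and the codimension one conjecture. \emph{Geom. Funct. Anal.}, 2004.
\bibitem{yscf} G. Yang, W. Shi, Y. Cao, L. Feng. Learning CNN filters via generalized Stein's method. arXiv:2609.02875, 2026.
\bibitem{zheng} Z. Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116, 2026.
\bibitem{zsd} K. Zhong, Z. Song, I. Dhillon. Learning non-overlapping convolutional neural networks with multiple kernels. arXiv:1711.03440, 2017.
\end{thebibliography}

\appendix
\section{Useful Lemmas/Theorems}
We state the first two results for the unit disc. Rescaling $z$ gives them for any disc.
\begin{thm}[Matrix Fej\'er--Riesz Theorem~\cite{rosenblatt}]\label{thm:fr}
A matrix trigonometric polynomial that is positive definite on $|z|=1$ equals $W(z)W(z)^*$ there, for some square matrix polynomial $W$ that is invertible on $|z|\le1$.
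\end{thm}

\begin{thm}[Corona Theorem~\cite{carleson,rosenblum}]\label{thm:carleson}
Let $F$ be an analytic column vector with $0<\kappa\le\norm{F(z)}\le\Lambda$ on $|z|<1$. There is an analytic row vector $\psi$ with $\psi F=1$ and $\norm{\psi(z)}\le C\Lambda^3\kappa^{-4}$ on $|z|<1$. The constant does not depend on the length of $F$.
\end{thm}

\begin{lem}[Carbery--Wright~\cite{cw}]\label{lem:cw}
Let $p$ be a real polynomial of degree $e\ge1$ whose coefficients of degree $e$ have Euclidean norm at least $\kappa$. For any point $x_0$ and a standard Gaussian vector $g$,
\[
\prob\big[|p(x_0+\delta g)|\le\xi\big]\le Ce\,(\xi/\kappa)^{1/e}/\delta.
\]
\end{lem}
The usual form of the bound is $Ce\,(\xi/\norm{p(x_0+\delta g)}_{L^2})^{1/e}$. The Hermite coefficients of degree $e$ show that this $L^2$ norm is at least $\delta^e\kappa$.

\begin{lem}[Standard Perturbation Bounds~\cite{ss}]\label{lem:pert}
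Let a matrix have dimensions and norm at most $n^C$, and perturb it by at most $\xi$, a sufficiently small inverse polynomial in $n$. Each of the following changes by at most $\poly(n)\xi$:
\begin{itemize}
\item the projection onto a singular subspace whose singular values are $n^{-C}$ apart from the rest;
\item the pseudoinverse, if the matrix or its transpose is well conditioned;
\item the unit eigenvectors, up to sign and order, if the matrix and the perturbation are real, the eigenvalues are real and $n^{-C}$ apart, and the eigenbasis is well conditioned.
\end{itemize}
\end{lem}

We also use the \emph{leave-one-out bound}. If each of the $N$ columns of a matrix is at distance at least $\kappa$ from the span of the others, then its least singular value is at least $\kappa/\sqrt N$.

\section{Omitted Proofs}
\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}
We drop the index $l$, and subscripts on $w$ and $v$ now denote coordinates. For $0\le\alpha<s$ and $\alpha\le j<r$, the $(\alpha,j)$ entry of $H_l(z)$ is
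\begin{align}
H_{\alpha,j}=\sum_{t\ge0:\ j+ts<r}z^t\,(w_{\alpha+ts}v_{j+ts}+v_{\alpha+ts}w_{j+ts}). \label{eq:entry}
\end{align}

\paragraph{Case $s\ge24$.}
Put $b_1=\lfloor s/24\rfloor$ and $b_2=\lfloor r/24\rfloor$. For $i=1,\dots,6$, define the integer intervals
\[
I_i=[(i-1)b_1,\ ib_1),\qquad J_i=[r-ib_2,\ r-(i-1)b_2).
\]
For small $c_0$ we have $b_1b_2\ge rs/48^2>40m$. So there is a unit vector $y_i\perp E$ supported on $I_i\times J_i$. Put $X_i=y_i^*H_l(z)$. Then $|X_i|\le\dist(H_l(z),E)$ for every $i$.

In each term of $X_i$ we have $\alpha<r/4$ and $j\ge3r/4$, so $\alpha+ts<r/2$. Thus $X_i$ involves only indices below $r/2$ that are congruent to an element of $I_i$ modulo $s$, and indices at least $r-ib_2$. It follows that the weights with index in $I_i\cup J_i$ do not occur in $X_1,\dots,X_{i-1}$.

View $X_i$ as a polynomial in these weights. The terms with $t\ge1$ are affine, because $\alpha+ts\notin I_i\cup J_i$. The quadratic part is $\sum_{\alpha,j}\overline{(y_i)_{\alpha,j}}\,(w_\alpha v_j+v_\alpha w_j)$. Its real part or its imaginary part has coefficient norm at least $1$, whether or not the filter is tied. By Lemma~\ref{lem:cw}, given all other weights, $|X_i|\le\xi$ has probability at most $C\sqrt\xi/\delta$. Conditioning successively for $i=6,\dots,1$ bounds the probability of all six events by $(C\sqrt\xi/\delta)^6\le n^C\xi^3$.

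\paragraph{Case $s<24$.}
Put $b=\lfloor r/2\rfloor$ and $J=[r-b,r)$. Restrict $H_l(z)$ and $E$ to the coordinates $(0,j)$ with $j\in J$. This increases neither the distance nor the dimension of $E$. Condition on all weights except $v_J$, which is $w_J$ in the tied case. We may assume that the conditioned weights satisfy their regularity bounds.

For these coordinates, $ts<b\le r-b$ in~\eqref{eq:entry}. So the restricted vector is $Mv_J$ plus a constant. Here $M$ is a triangular $b\times b$ matrix with $\norm{M}\le n^3$ and with diagonal entries $w_0$, or $2w_0$ in the tied case. Since $|\det M|\ge n^{-5b}$, at least $b/2$ singular values of $M$ are at least $n^{-13}$.

Let $M'$ be $M$ followed by the projection orthogonal to the restricted $E$. It has at least $b/2-40m\ge b/2-960c_0r\ge3$ singular values that are at least $n^{-13}$. As a real-linear map on $\R^b$, it has Gram matrix $\mathrm{Re}(M'^*M')\succeq\frac12M'^*M'$. So three orthogonal real components of $M'v_J$ are independent Gaussians with standard deviation at least $\delta n^{-13}/\sqrt2$. The probability that $M'v_J$ lies in a given ball of radius $\xi$ is therefore at most $n^C\xi^3$. \qed

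\subsection{Proof of Lemma~\ref{lem:A}}\label{app:A}
For nonzero $c\in(\R^m)^L$, put
\[
c(\theta)=\sum_tc_te^{-\mathrm{i}t\theta}\in\CC^m,\qquad A(\theta)=\Big(\sum_ta_{l,t}e^{\mathrm{i}t\theta}\Big)_l\in\CC^m.
\]
The vector $\cA^\top c$ lists the coefficients of $A(\theta)^\top c(\theta)$. Normalize $c$ so that $\max_\theta\norm{c(\theta)}=1$. Then $\norm{c}\le1$ by Parseval's identity. It suffices to find, for each such $c$, a point $\theta$ with $|A(\theta)^\top c(\theta)|\ge n^{-4}/2$. This gives $\|\cA^\top c\|\ge n^{-4}/(2\sqrt{k+L})$.

Since $c$ is real, the maximum is attained in $[0,\pi]$. Divide this interval into $8L$ equal arcs, and take one that contains the maximizer. By Bernstein's inequality, the $j$th derivative of $c(\theta)$ has norm at most $L^j$. So $\norm{c(\theta)}\ge1/2$ on the arc. Let $\theta_0$ be its left endpoint, and expand $c(\theta)$ in powers of $L(\theta-\theta_0)\in[0,1/2]$. All coefficients lie in the unit ball of $\CC^m$.

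Keep $J=\lceil8\log_2n\rceil+1$ terms, and round their coefficients to a fixed $n^{-8}$-net of that ball. The resulting function $\tilde c$ is within $3n^{-8}$ of $c$ on the arc, and has norm at least $1/4$ there. The number of possible pairs of an arc and such a function is at most $8L(3n^8)^{2mJ}\le n^{20mJ}$.

Each arc has at least $k/(20L)$ points $2\pi j/k$ in its interior. At these points, the random parts of the coordinates of $A$ are independent circular complex Gaussians of variance $k\delta^2$. For a fixed pair, the events $|A(\theta)^\top\tilde c(\theta)|\le n^{-4}$ at these points are independent. Each has probability at most $16n^{-8}/\delta^2\le n^{-5}$. So, except with probability
\[
n^{20mJ-k/(4L)}\le n^{-2}
\]
for large $C_0$, every pair has a point with $|A(\theta)^\top\tilde c(\theta)|>n^{-4}$. Finally, $\norm{A(\theta)}\le n^{5/2}$, so replacing $\tilde c$ by $c$ costs at most $3n^{-11/2}\le n^{-4}/2$. \qed

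\subsection{Proof of Lemma~\ref{lem:minor}}\label{app:minor}
Fix a set $I$ of filters with $2\le|I|\le q$, and condition on the filters outside $I$. Extend $\Delta$ to a symmetric $q$-linear map, and let
\[
E=\spn\{\Delta(S_l,M_2,\dots,M_q):\ l\notin I,\ M_2,\dots,M_q\in\R^{r\times r}\}.
\]
This space is now fixed, and $\dim E\le mr^{2q-2}\le c_0r^{2q}$. It contains every $\Delta_\nu$ for which $\nu$ is not supported in $I$. There are at most $7$ mixed $\nu$ supported in $I$. Let $p$ be the Gram determinant of the projections of these $\Delta_\nu$ onto $E^\perp$. It is a nonnegative homogeneous polynomial, of degree at most $84$, in the weights of the filters in $I$.

We first evaluate $p$ at standard Gaussian weights. The filters in $I$ consist of at most six independent vectors. Call $y_1\otimes\dots\otimes y_{2q}$ a \emph{pure tensor} if each $y_\alpha$ is the restriction of one of these vectors to $G_\alpha$. A pure tensor has independent factors, so its second moment matrix is the identity.

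Each $S_l$ is a sum of $q-1$ outer products with distinct left factors and distinct right factors. By the Cauchy--Binet formula, $\Delta_\nu$ is a signed sum of pure tensors, times a factor $4$ in the tied case. There is one term for each set of $q$ outer products whose filters form the multiset $\nu$, each ordering of their left factors, and each ordering of their right factors. All these terms are distinct pure tensors, also across different $\nu$. Their number is bounded by a constant. It is nonzero when $\nu$ is mixed, because then no filter occurs more than $q-1$ times.

As $r'$ is large, with probability at least $0.9$ the restrictions to every $G_\alpha$ have Gram matrix at least $r'/2$ times the identity. The Gram matrix of the pure tensors is the Kronecker product of these matrices. So it, and hence the Gram matrix of our $\Delta_\nu$, has least eigenvalue at least $(r'/2)^{2q}$. On the other hand, the expected sum of the squared norms of the projections of our $\Delta_\nu$ onto $E$ is at most $C\dim E\le Cc_0r^{2q}$. For small $c_0$, Markov's inequality bounds this sum by $\frac12(r'/2)^{2q}$ with probability at least $0.9$. When both events hold, $p\ge1$.

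Thus $p$ has Gaussian mean at least $0.8$. It has bounded degree and at most $6r$ variables, so its coefficient vector has norm at least $r^{-C}$. By Lemma~\ref{lem:cw}, $p\ge n^{-C}$ at the smoothed weights, except with probability $n^{-5}$. All the $\Delta_\nu$ have norm at most $n^C$. So each mixed $\Delta_\nu$ supported in $I$ is at distance at least $n^{-C}$ from the span of all the other coefficients. A union bound over the $O(n^3)$ sets $I$ and the leave-one-out bound finish the proof. \qed

\subsection{Proof of Theorem~\ref{thm:image}}
Lemma~\ref{lem:Q} and the analyses of Stages~2 and~3 do not use the arrangement of the patches. It remains to obtain conclusions (a) and (b) of Theorem~\ref{thm:stage1}. Du and Goel~\cite{dg} start from coordinates that lie in only one patch. We use \emph{pairs} of pixels that lie in only one patch.

Two opposite corners of patch $t$ form such a pair. The corresponding $s\times s$ block of $Q$ is $\sum_la_{l,t}N_l$, where $N_l=w_l'v_l''^\top+v_l'w_l''^\top$ and the primes denote restriction to the two corners. Since $m\le s^2$, there is a matrix of unit Frobenius norm that is orthogonal to all $N_j$ with $j\ne l$ and is independent of filter $l$. Lemma~\ref{lem:cw} and the leave-one-out bound show that $N_1,\dots,N_m$ are well conditioned with probability $1-O(n^{-2})$. This gives (a).

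Let $\cA'$ have entries $a_{l,u-o}$. Its rows are indexed by pixels $u$ and its columns by pairs $(l,o)$, where $o$ is one of the $K^2$ offsets within a patch. By hypothesis, the grid of positions contains $mK^2$ disjoint $K\times K$ squares. They give a square submatrix of $\cA'$ with independently perturbed entries. By the leave-one-out bound, $\cA'$ is well conditioned with probability $1-O(n^{-2})$. In particular, so is the family $a_1,\dots,a_m$.

The modified Stage~1 arranges the corner blocks of $\hat Q$ into an $s^2\times k$ matrix and takes its top $m$ right singular vectors. By Lemma~\ref{lem:pert}, they are within $n^C\xi$ of an orthonormal basis $\tilde a_1,\dots,\tilde a_m$ of $\spn\{a_l\}$. We have
\[
Q=\sum_{i,t}\tilde a_{i,t}P_t^\top\tilde S_iP_t,\qquad\tilde S_i=\sum_l\langle a_l,\tilde a_i\rangle S_l,
\]
and the $\tilde S_i$ form a well conditioned basis of $\cS$. As a linear system for the $\tilde S_i$, this equation splits into one block for each pair of channels and each displacement between pixels. Up to zero rows, each block consists of columns of the matrix $(\tilde a_{i,u-o})$. That matrix is $\cA'$ times a well conditioned change of basis. So least squares recovers the $\tilde S_i$ within $n^C\xi$, and their span gives (b). \qed

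\subsection{Proof of Proposition~\ref{prop:hard}}
Append a constant coordinate, rescale by a polynomial factor, and add zero units. Any target network then takes the form
\[
F(z)=\sum_{t<k}(-1)^t\sigma(u_t^\top z),\qquad\norm{u_t}\le1,\quad\norm{z}\le1,
\]
with $\sigma$ the ReLU. Use $k$ disjoint patches. Each has $k$ slots of the length of $z$, followed by three more coordinates. Set
\[
w_1=(u_0,\dots,u_{k-1},1,0,0),\quad w_2=(u_0,\dots,u_{k-1},0,1,0),\quad v_1=v_2=(0,\dots,0,0,0,1),
\]
and $a_{1,t}=-a_{2,t}=(-1)^t$. Then $Q$ does not depend on the $u_t$. So we can compute $f(-x)=\frac12x^\top Qx-f(x)$ from $f(x)$.

Let $x(z)$ be the input whose patch $t$ has $z$ in slot $t$, zeros in the other slots, and last coordinates $(0,-1,1)$. The second filter is inactive on it, and $f(x(z))=F(z)$. Let $x'$ have every patch equal to $(0,\dots,0,-1,-1,0)$, plus independent noise uniform in $[-\frac1{2r},\frac1{2r}]$ in each coordinate. All units are inactive on $x'$, so $f(x')=0$.

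Let $\cZ$ be the equal mixture of $x(z)$, $-x(z)$, $x'$ and $-x'$. We can generate labeled examples from $\cZ$ given examples $(z,F(z))$. By~\eqref{eq:cube}, $\cZ$ satisfies Assumption~\ref{as:dist} with polynomial $B$ and $1/\lambda$. If $\hat f$ has squared error $\epsilon$ under $\cZ$, then $z\mapsto\hat f(x(z))$ predicts $F$ with squared error at most $4\epsilon$. \qed

\end{document}
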